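# Combinatorial Ski Rental Problem: Sharp Competitive Ratios and the Cost of Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Combinatorial Ski Rental* (CSR) problem, $m$ items must be rented or bought over an unknown horizon. Bundle prices are submodular, and purchases cannot be upgraded. Li et al. gave an optimal randomized algorithm, which takes exponential time and comes without a formula for its ratio. We prove that the worst-case optimal ratio is $e-(\kappa_R+o(1))m^{-2/3}$, where $\kappa_R=\frac e2(2\pi(1-1/e))^{2/3}$, and we attain it to any accuracy in polynomial time. For deterministic algorithms the answer is $4-(\kappa_D+o(1))m^{-2/3}$, where $\kappa_D=(\frac{8\pi}3\ln2)^{2/3}$. This closes a gap between the orders $m^{-1}$ and $m^{-2/3}$ for multislope ski rental. Finally, coming within a small constant factor of the optimal ratio of *every* instance takes $2^{\Theta(m)}$ price queries and is NP-hard.

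## 1 Introduction

Ski rental is the basic model of choosing between a recurring payment and a one-time investment. Its combinatorial version describes a customer who needs several products and is offered discounts on bundles. Buying a small bundle early saves rent, but it may forfeit the discount on a larger one.

The main theorem of Li et al. [1] states that their algorithm SOAC has the optimal competitive ratio on every CSR instance. SOAC optimizes over partitions of the items, of which there can be $2^{\Theta(m\log m)}$, and its ratio is found only numerically. We determine how large this ratio can be and what can be achieved efficiently.

**Prior work.** When purchases can be upgraded, Zhang and Conitzer [2] obtain the ratio $e/(e-1)$. Without upgrades, the closest model is *non-additive multislope ski rental*. It corresponds to CSR instances in which a bundle costs as much as its most expensive item. For this model, Lotker, Patt-Shamir and Rawitz [3] gave an $e$-competitive randomized algorithm. Azar, Cohen and Roytman [4] showed that $e$ is optimal when the number of options is unbounded.

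For the deterministic ratio $v_{m+1}$ with $m+1$ options, Meng [5] recently proved
$$(2\ln2+o(1))/m\ \le\ 4-v_{m+1}\ \le\ 12.71\,m^{-2/3}.$$
Meng also characterized $v_{m+1}$ by a bidding game on the breakpoints of the offline cost.

**Contributions.** We strengthen the main theorem of [1] in three ways.

1. We find the worst-case optimal randomized ratio with its sharp second-order term, and give a polynomial-time algorithm that is minimax optimal, to any accuracy, for every $m$ (Theorem 1).
2. We do the same for deterministic algorithms, settling both the exponent and the constant in Meng's bounds (Theorem 2).
3. We compute an instance-optimal strategy to any accuracy with only $2^{O(m)}$ dependence on $m$, and prove that $2^{\Omega(m)}$ is necessary (Theorem 3).

**Algorithmic ideas and technical novelty.** We reduce CSR to a version of Meng's game that allows randomization, using rapidly decreasing rental rates as in [4, 5]. The limits $e$ and $4$ come from that earlier work; our contribution is the finer analysis. The randomized upper bound starts from randomized doubling [3] and spends in proportion to the offline cost, as in [1, 3]. We steer its step length with a Riccati equation driven by the gaps between breakpoints. The deterministic upper bound is an area argument on the set of reachable states. Both lower bounds use the profile $1+\cos$, known as the extremal function of the one-dimensional Nash inequality [6].

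## 2 Problem Statement

### 2.1 The combinatorial ski rental problem

An instance $\mathcal I=(\mathcal M,f,g)$ consists of an item set $\mathcal M$, a monotone submodular purchase cost $f$, and an additive rental rate $g$. Both functions vanish on $\emptyset$ and are positive elsewhere. Monotonicity is implied by Assumption 2 of [1]. We access $f$ through value queries. The input size is $|\mathcal M|$ plus the maximum bit length of a value of $f$ or $g$.

### 2.2 Online formulation

Each morning the player may buy a set $S$ of unowned items for $f(S)$, and then rents all items still unowned. The season ends after an unknown number $T$ of days. An algorithm has ratio $R$ if its expected cost is at most $R\cdot\mathrm{OPT}(T)$ for all $T\in\mathbb N^+$, where
$$\mathrm{OPT}(T)=\min_{S\subseteq\mathcal M}\{f(S)+T\,g(\mathcal M\setminus S)\}.$$
Let $\rho(\mathcal I)$ be the optimal randomized ratio, and let $R_m$ be its supremum over instances with at most $m$ items. Define $D_m$ in the same way for deterministic algorithms.

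### 2.3 Offline optimal structure

Extend OPT to real $T\ge0$. If $S$ is optimal at $t$ and $S'$ at $t'>t$, submodularity gives $(t'-t)g(S\setminus S')\le0$, so $S\subseteq S'$. Hence there are sets and times
$$\emptyset=A_0\subsetneq\dots\subsetneq A_K=\mathcal M,\qquad 0=t_0<\dots<t_K<t_{K+1}=\infty,$$
with $K\le m$, such that $A_j$ is optimal between $t_j$ and $t_{j+1}$. Parametric submodular minimization finds this *chain* in polynomial time [7]. We call $c_j=\mathrm{OPT}(t_j)$ the *levels* of the instance.

## 3 Competitive Algorithms

### 3.1 The level game

We measure time by the offline cost $x=\mathrm{OPT}(T)$.

**Definition 1 (Level game).** Given levels $0=c_0<\dots<c_K$, a *plan* consists of states $0=j_0<\dots<j_l=K$ and entry levels $0=x_0\le\dots\le x_l$, with $x_{k+1}\le c_{j_k+1}$ for $k<l$. Put $x_{l+1}=c_K$. The *charge* of the plan is
$$\mathrm{Ch}(x)=\sum_{k\le l:\ x_k\le x}\max\{c_{j_k},\min(x,x_{k+1})\}.$$
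A random plan has ratio $R$ if $\mathbb E\,\mathrm{Ch}(x)\le Rx$ for all $x\ge0$.

Raising $x_{k+1}$ to $c_{j_k}$, if it is smaller, does not increase the charge. In lower bounds we therefore assume $x_{k+1}\in[c_{j_k},c_{j_k+1}]$.

**Lemma 1 (Equivalence).** *A plan of ratio $R$ for the levels of $\mathcal I$ yields an algorithm of ratio $R$ whose owned set always lies in the chain. Moreover, $R_m$ is the supremum of the optimal randomized ratio of the level game over all levels with $K\le m$. The same holds for $D_m$ and deterministic plans.*

### 3.2 The FLOW and STEP algorithms

The randomized algorithm $\mathrm{FLOW}(\mathcal F,\xi)$ takes a family $\mathcal F$ of sets containing $\emptyset$ and $\mathcal M$, and an accuracy $\xi\in(0,1]$.

> **Algorithm 1: FLOW**
> 1. Put $n_0=0$ and $n_k=\min\{\lceil t_K\rceil,\lfloor(1+\xi)(n_{k-1}+1)\rfloor\}$, until $n_L=\lceil t_K\rceil$.
> 2. For $A\subseteq A'$ in $\mathcal F$ and $1\le k\le L$, create an arc $(k-1,A)\to(k,A')$ of cost $f(A'\setminus A)+(n_k-n_{k-1})g(\mathcal M\setminus A')$.
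> 3. By linear programming, find a unit flow from $(0,\emptyset)$ to $(L,\mathcal M)$ minimizing $\alpha$, subject to its first $k$ layers costing at most $\alpha\,\mathrm{OPT}(n_k)$ for every $k$.
> 4. Sample a path from the flow. Make the purchase of its $k$-th arc on day $n_{k-1}+1$.

**Lemma 2 (Guarantee of FLOW).** *FLOW runs in time polynomial in $|\mathcal F|$, $1/\xi$ and the input size. Its ratio is at most $1+\xi$ times that of any algorithm whose owned set always lies in $\mathcal F$.*

The deterministic algorithm is a form of Meng's dynamic program [5]. It tests a target ratio $R=1+\mu$ with $\mu>0$.

> **Algorithm 2: STEP**
> 1. Put $B_0=0$.
> 2. For $j=1,\dots,K$, let $p(j)$ be the least $i<j$ with $B_i+c_j\le\mu c_{i+1}$, and *fail* if there is none. Put $y_j=(B_{p(j)}+c_j)/\mu$ and $B_j=B_{p(j)}+y_j$.
> 3. Return the plan with states $0,\dots,p(p(K)),p(K),K$ that enters each nonzero state $j$ at level $y_j$.

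**Lemma 3 (Guarantee of STEP).** *(a) If STEP succeeds, its plan has ratio $R$.*

*(b) Suppose that real numbers $B_0=0,B_1,\dots,B_{K-1}$ satisfy, for all $i<j\le K$,*
$$B_i+c_j<\mu c_{i+1}\quad\Longrightarrow\quad j<K\ \text{ and }\ \mu B_j\le RB_i+c_j.\tag{1}$$
*Then no deterministic plan has ratio below $R$. In particular, STEP succeeds whenever $R>D_m$.*

### 3.3 Theoretical results for competitive algorithms

**Theorem 1.** *As $m\to\infty$,*
$$R_m=e-\frac{\kappa_R+o(1)}{m^{2/3}},\qquad \kappa_R=\frac e2\Big(2\pi\Big(1-\frac1e\Big)\Big)^{2/3}\approx3.409.$$
*For every $m$, FLOW on the chain has ratio at most $(1+\xi)R_m$ and runs in time polynomial in the input size and $1/\xi$.*

**Theorem 2.** *As $m\to\infty$,*
$$D_m=4-\frac{\kappa_D+o(1)}{m^{2/3}},\qquad \kappa_D=\Big(\frac{8\pi\ln2}{3}\Big)^{2/3}\approx3.231.$$
*For every $m$, STEP with bisection on $\mu$ attains ratio at most $D_m+\xi$ in polynomial time.*

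**Proof sketch.** The algorithmic claims follow from Lemmas 1–3. For the asymptotics, suppose the numbers $\ln c_j$ span a range of length $\Lambda$. The player gains order $\Lambda^{-2}$ because the range is finite, and order $\Lambda/m$ because there are gaps between levels. These gains balance at $\Lambda\asymp m^{1/3}$. Appendices B and C prove matching bounds that allow arbitrary spacing. ∎

**Remark 1.** Since $R_m$ is nondecreasing, $\rho(\mathcal I)<e$ on every instance. The hard instances in Lemma 1 are multislope instances, so both asymptotic formulas hold for that model. In particular, $D_m=v_{m+1}$. Here we use that $v_{m+1}$ is unchanged by requiring a last rate of zero or by making time discrete [5, Lemma 2.3(a), Proposition 3.6].

## 4 Instance-Optimal Algorithms

Theorem 1 matches the worst-case guarantee of an optimal algorithm in polynomial time. Matching it on each instance is much harder.

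**Theorem 3.** *$\mathrm{FLOW}(2^{\mathcal M},\xi)$ has ratio at most $(1+\xi)\rho(\mathcal I)$. Its running time is $2^{O(m)}$ times a polynomial in the input size and $1/\xi$. Conversely, there is an absolute constant $\xi_0>0$ for which the following hold, even if OPT is constant from day 3 on.*

*(a) An algorithm with ratio at most $(1+\xi_0)\rho(\mathcal I)$ on all instances with at most $m$ items makes $2^{\Omega(m)}$ value queries in the worst case.*

*(b) For explicitly given weighted coverage functions $f$, approximating $\rho(\mathcal I)$ within a factor $1+\xi_0$ is NP-hard. No polynomial-time algorithm has ratio at most $(1+\xi_0)\rho(\mathcal I)$ on all such instances unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof sketch.** Two expensive items fix the adversary's distribution over horizons. Three more items give each of the first three days its own effective price function. An optimal algorithm must then solve a three-agent submodular allocation problem. Appendix D gives the proof. ∎

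## 5 Conclusion

We determined the worst-case randomized and deterministic ratios of CSR up to $o(m^{-2/3})$. Minimax optimality is achievable to any accuracy in polynomial time, whereas instance optimality has exponential query complexity. We have not determined $R_m$ exactly for fixed $m\ge2$, nor the best factor within which $\rho(\mathcal I)$ can be approximated efficiently.

# Appendix

Throughout, $\varepsilon=m^{-1/3}$ and $\theta=1-1/e$. Implied constants may depend on parameters fixed before the limit is taken. In B.1 and C.1 they do not depend on the levels.

## A Proofs for Lemmas 1–3

### A.1 Proof of Lemma 1

**From plans to algorithms.** In continuous time, buy $A_{j_k}\setminus A_{j_{k-1}}$ when OPT reaches $x_k$. Fix $T$, put $x=\mathrm{OPT}(T)$, and consider a state $j=j_k$ entered by time $T$. Let $t\le t_{j+1}$ be the earlier of $T$ and the time the state is left. Its purchase and rent together cost at most
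$$f(A_j)+t\,g(\mathcal M\setminus A_j)\le\mathrm{OPT}(\max(t,t_j))=\max\{c_j,\min(x,x_{k+1})\}.$$
So the total cost is at most $\mathrm{Ch}(x)$. Making a purchase due at time $t$ on the morning of day $\max(1,\lceil t\rceil)$ does not increase the cost at any integer horizon.

**From algorithms to plans.** Fix levels $c_0,\dots,c_K$ and a large integer $N$. Take items $1,\dots,K$ with
$$f(S)=\max_{j\in S}c_j,\qquad g(\{i+1,\dots,K\})=r_i:=(c_{i+1}-c_i)/N^{i+1}\quad(0\le i<K).$$
Divide the days into consecutive phases $i=0,\dots,K-1$ of lengths $N^{i+1}$. Let $X(0)=0$. Let $X$ grow by $r_i$ on each day of phase $i$, and stay at $c_K$ after the last phase. Then $\mathrm{OPT}(n)\le X(n)+O(1/N)$.

Consider a deterministic schedule whose total cost over all days is at most $\sqrt N$. Its state is the largest item it owns, or $0$ if it owns none. For $i<K$, it spends at most $\sqrt N/r_i$ days in states $\le i$. Hence the day $n$ on which its state first exceeds $i$ satisfies $X(n)\le c_{i+1}+\zeta$, for a uniform $\zeta=\Theta(N^{-1/2})$. A visited state $i<K$ is thus entered with $X\le c_i+\zeta$ and left with $X\le c_{i+1}+\zeta$.

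Form a plan with the same states. It leaves state $i$ at the point of $[c_i,c_{i+1}]$ nearest to the value of $X$ on the day the schedule leaves $i$. Given $x$, let $T=\sup\{n:X(n)\le x+\zeta\}$, possibly infinite. Every state $j$ entered by the plan by level $x$ has been bought by day $T$, at price $c_j$. In state $i$ the schedule pays at least $r_i$ per day, while $X$ grows by at most $r_i$ per day above $c_i$. Therefore $\mathrm{Ch}(x)$ exceeds the schedule's cost through day $T$ by at most $K\zeta$.

Now take algorithms of ratio $R$ on these instances. By Markov's inequality, the total cost exceeds $\sqrt N$ with probability $O(N^{-1/2})$. On that event use any fixed plan. This gives random plans with $\mathbb E\,\mathrm{Ch}(x)\le Rx+o(1)$.

Plans form a compact set, so a subsequence converges weakly, and deterministic plans have a deterministic limit. The variant of $\mathrm{Ch}(x)$ that sums over $x_k<x$ is lower semicontinuous in the plan, so its expectation in the limit is at most $Rx$. Applying this at $x'\downarrow x$ shows that the limit has ratio $R$. ∎

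### A.2 Proof of Lemma 2

Since $n_k+1>(1+\xi)(n_{k-1}+1)$ for $k<L$, the linear program has polynomial size.

Take an algorithm of ratio $R$ whose owned set lies in $\mathcal F$. Record that set on day $n_k$ for each $k<L$, and record $\mathcal M$ for $k=L$. This defines a random path. By subadditivity, its first $k<L$ arcs cost at most what the algorithm pays through day $n_k$. The whole path costs at most what the algorithm pays over an infinite season, which in expectation is at most $Rf(\mathcal M)=R\,\mathrm{OPT}(n_L)$. Hence $\alpha\le R$.

For $n_{k-1}<T\le n_k$, concavity of OPT shows that FLOW pays at most $\alpha\,\mathrm{OPT}(n_k)\le(1+\xi)\alpha\,\mathrm{OPT}(T)$ in expectation. After day $n_L$ it pays nothing. ∎

### A.3 Proof of Lemma 3

(a) By induction, $p(j)$ is nondecreasing and $y_j,B_j$ are increasing. Write $p=p(j)$. Then $y_j\le c_{p+1}$. Also $y_j\ge c_p$, because for $p\ge1$ minimality gives $\mu c_p<B_{p-1}+c_j\le\mu y_j$. So when the plan enters $j$, its earlier states have total charge $B_j$, and $\mathrm{Ch}(y_j)=B_j+c_j=Ry_j$. Between entries the charge has slope at most $1$.

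(b) Suppose a plan has ratio below $R$, and put $H_k=x_1+\dots+x_k$. Evaluating the charge at $x_{k+1}$ gives
$$H_k+c_{j_{k+1}}<\mu x_{k+1}\le\mu c_{j_k+1},\qquad\text{hence}\qquad \mu H_{k+1}>RH_k+c_{j_{k+1}}.$$
By (1) and induction, $j_k<K$ and $H_k\ge B_{j_k}$ for all $k$. This contradicts $j_l=K$.

If STEP fails at index $J$, its numbers $B_i$ satisfy (1) for the levels $c_0,\dots,c_J$. Hence $D_m\ge R$. ∎

## B Proof for Theorem 1

### B.1 Upper bound

Fix $0<\gamma_0<(2\pi\theta)^{2/3}$ and $\eta>0$, and put $\gamma=\gamma_0\varepsilon^2$. For arbitrary levels with $K\le m$, we construct a random plan of ratio $R+O(\varepsilon^3)$, where
$$R=e(1-\gamma/2+\eta\varepsilon^2).$$
Letting $\gamma_0\uparrow(2\pi\theta)^{2/3}$ and $\eta\downarrow0$ then proves the upper bound.

**Step 1: a grid.** Since $\int_{\mathbb R}4\theta(\gamma+s^2)^{-2}ds=2\pi\theta\gamma_0^{-3/2}m$, there is a constant $C$ with
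$$\int_{-C\varepsilon}^{C\varepsilon}\frac{4\theta\,ds}{(\gamma+s^2)^2}>m.\tag{2}$$
Put $\delta=(\gamma+C^2\varepsilon^2)/\theta$. The points $\ln c_1,\dots,\ln c_K$ divide the line into gaps and two rays. Cut the rays into cells of length $2\delta$. Cut each gap longer than $2\delta$ into cells with lengths in $[\delta,2\delta]$, and keep the other gaps as cells. Every cell has length $O(\varepsilon^2)$, and fewer than $m$ are shorter than $\delta$.

For the cell containing $u$, let $\lfloor u\rfloor$ be its left end and $d(u)$ its length. Put $r(u)=u-\lfloor u\rfloor$ and $\bar r(u)=d(u)-r(u)$.

**Step 2: a Riccati equation.** Let $a_0$ be the continuous, piecewise smooth solution of
$$a_0'=\theta d-\gamma-a_0^2\tag{3}$$
that equals $\sqrt{2\theta\delta-\gamma}>C\varepsilon$ on the left ray. It never exceeds this value.

We claim that $a_0$ never reaches $-C\varepsilon$. Let $E(u)$ be the integral in (2) with upper limit $\min(a_0(u),C\varepsilon)$. Initially $E>m$. On a cell of length at least $\delta$, we have $a_0'\ge0$ whenever $|a_0|\le C\varepsilon$, so $E$ does not decrease. On a shorter cell, wherever $|a_0|<C\varepsilon$, AM–GM gives
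$$-E'=\frac{4\theta(\gamma+a_0^2-\theta d)}{(\gamma+a_0^2)^2}\le\frac1d.$$
So $E$ loses at most $1$ on each such cell and stays positive. Hence $a_0$ exists on all of $\mathbb R$, with $a_0=O(\varepsilon)$ and $a_0'=O(\varepsilon^2)$.

**Step 3: correcting for irregular gaps.** Write $Ph(u)=\int_0^1h(u+z)\,dz$, and define
$$Q(u)=\tfrac12Pd(u+1)-\tfrac1{2e}Pd(u),\qquad q(u)=Q(u)-\theta\int_0^1(1-z)\,d(u+z)\,dz.$$
Since $(a_0-Pa_0)(u)=-\int_0^1(1-z)a_0'(u+z)\,dz$, equation (3) gives
$$a_0-Pa_0-a_0^2/2+Q=\gamma/2+q+O(\varepsilon^3).$$

The function $q$ is the integral of $d(u+\cdot)$ against a fixed kernel on $[0,2]$ with bounded variation and total mass zero. Thus $q$ and its Lipschitz constant are $O(\varepsilon^2)$.

Let $f_n$ be the density of a sum of $n$ independent uniform variables on $[0,1]$. It is unimodal, so a shift of at most $2$ changes it by at most $4\max f_n$ in $L^1$. Consequently $\|P^nq\|_\infty\le O(\varepsilon^2)\max f_n$, uniformly in $n$. Since $\max f_n\to0$, we can fix a constant $n$ making this at most $\eta\varepsilon^2/2$.

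Put $a=a_0-\sum_{k=0}^{n-1}P^kq$. Then $a=O(\varepsilon)$, its Lipschitz constant is $O(\varepsilon^2)$, and telescoping gives
$$a-Pa-a^2/2+Q\ \ge\ \gamma/2-\eta\varepsilon^2/2-O(\varepsilon^3).\tag{4}$$

**Step 4: the plan.** Define an increasing *target* and a positive *intensity* by
$$\sigma(u)=u+1+a(u),\qquad\lambda(u)=(R-\bar r(u))\,e^{u-\lfloor\sigma(u)\rfloor}.$$
Expanding,
$$\lambda=e^{-a}+r\circ\sigma-\bar r/e-\gamma/2+\eta\varepsilon^2+O(\varepsilon^3).$$
We integrate this over $[u,\sigma(u)]$. On that interval $e^{-a(z)}=e^{-a(u)}-(a(z)-a(u))+O(\varepsilon^3)$, so the first term contributes $1-a^2/2+a-Pa+O(\varepsilon^3)$, evaluated at $u$.

Both $r$ and $\bar r$ have mean $d/2$ on each cell, and $\sigma'=1+O(\varepsilon^2)$. The next two terms therefore contribute $Q(u)+O(\varepsilon^3)$. By (4), for large $m$,
$$\int_u^{\sigma(u)}\lambda\ge1\quad\text{for all }u.\tag{5}$$

Draw $U$ uniformly from $[0,1)$ and define $z_k$, for $k\in\mathbb Z$, by $\int_0^{z_k}\lambda=k+U$. At level $e^{z_k}$, move to the largest state $j$ with $c_j\le e^{\sigma(z_k)}$, unless already there. By (5), $z_{k+1}\le\sigma(z_k)$, so this is a valid plan.

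**Step 5: its charge.** Put $b_k=e^{\lfloor\sigma(z_k)\rfloor}$. The state $j$ chosen at step $k$ has $c_j\le b_k$. Assign the charge of each state to the last step, by level $x$, that chooses it. Then
$$\mathrm{Ch}(x)\le\sum_{k:\,e^{z_k}\le x}b_k+\sum_k\big(\min(x,e^{z_{k+1}})-b_k\big)^+.$$
The points $z_k$ have intensity $\lambda$, so the first sum has mean $\int_{-\infty}^{\ln x}(R-\bar r(u))e^u\,du$.

Step $k$ contributes $e^u\,du$ to the second sum only if $u\le\ln x$ and $\lfloor\sigma(z_k)\rfloor\le u<z_{k+1}\le\sigma(z_k)$. In that case $z_{k+1}$ lies to the right of $u$ in the same cell. The expected number of such points is $\bar r(u)(1+O(\varepsilon))$. Adding the two means gives $\mathbb E\,\mathrm{Ch}(x)\le(R+O(\varepsilon^3))x$. ∎

### B.2 Lower bound

We use dual weights, in the manner of [4, 8]. Let $w>0$ be nonincreasing and left-continuous on $[0,c_m]$. Suppose numbers $Y_0,\dots,Y_m$ satisfy
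$$c_jw(x)+\int_{c_i}^xw\ \ge\ Y_j-Y_i\qquad(i<j,\ x\in[c_i,c_{i+1}]).\tag{6}$$
Integrate the charge of a plan against the measure that gives $[x,c_m]$ mass $w(x)$. The result is the sum of the left side of (6) over the plan's transitions, so it is at least $Y_m-Y_0$. The function $x$ integrates to $\int_0^{c_m}w$. Hence
$$R_m\ge(Y_m-Y_0)\Big/\int_0^{c_m}w.\tag{7}$$

**A smooth profile.** Fix a smooth, exponentially decaying $\varphi>0$ with $\|\varphi\|_2=1$ and $|\varphi'|,|\varphi''|=O(\varphi)$. Put $\psi(u)=\varepsilon\varphi(\varepsilon u)^2$, and let $\Psi$ be its distribution function. Define
$$G_u(s)=e^{-s}\int_u^{u+s}\psi,\qquad H(u)=\max_{s\ge0}G_u(s),\qquad W(u)=e^{-u}H(u).$$
Then $W(u)=\max_{v\ge u}e^{-v}(\Psi(v)-\Psi(u))$ is nonincreasing. Both $\ln\psi$ and $\ln H$ are $O(\varepsilon)$-Lipschitz.

Since $G_u(s)=\psi(u)\,s\,e^{-s+O(\varepsilon s)}$, the maximum is attained in $[1/2,3/2]$. On that interval $G_u''(s)=\psi(u)((s-2)e^{-s}+O(\varepsilon))$. Also $G_u'(1)=\psi'(u)/(2e)+O(\varepsilon^2\psi(u))$. So the maximizer is $1+O(\varepsilon)$, and
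$$H(u)=G_u(1)+\frac{\psi'(u)^2}{8e\,\psi(u)}+O(\varepsilon^3\psi(u)).$$
It follows that
$$\int H=\frac1e\Big(1+\frac{\varepsilon^2}2\|\varphi'\|_2^2+O(\varepsilon^3)\Big),\qquad\beta:=\inf\frac H\psi=\frac1e+O(\varepsilon).$$

**The levels and weights.** Choose $u_1=-\varepsilon^{-3/2}<\dots<u_m=\varepsilon^{-3/2}$ as follows. Use $o(m)$ equally spaced points to make all gaps at most $\varepsilon$. Use the remaining points as quantiles, so that each gap carries at most a $(1+o(1))/m$ fraction of $\int\sqrt\psi$.

Put $c_i=e^{u_i}$ and $Y_i=\Psi(u_i)$ for $i\ge1$, and $Y_0=Y_1$. Then $Y_m-Y_0=1-o(\varepsilon^2)$. Let $w=W(u_1)$ on $[0,c_1]$. For $u\in(u_i,u_{i+1}]$, let
$$w(e^u)=W(\tilde u),\qquad\tilde u=u_i+\beta(u-u_i).$$
For such $u$ and $j>i$, we have $c_jw(e^u)\ge\Psi(u_j)-\Psi(\tilde u)$ and
$$\int_{c_i}^{e^u}w\ \ge\ \int_{u_i}^uH(\tilde z)\,dz\ \ge\ \int_{u_i}^u\beta\psi(\tilde z)\,dz=\Psi(\tilde u)-\Psi(u_i).$$
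Adding these gives (6). The cases $x=c_i$ and $i=0$ follow from the monotonicity of $w$ and the definition of $W$.

**The total weight.** We have $e^uw(e^u)\le H(u)e^{(\theta+O(\varepsilon))(u-u_i)}$ on the $i$-th gap. Moreover,
$$\sum_i\int_{u_i}^{u_{i+1}}(u-u_i)\psi(u)\,du=\Big(\frac12+o(1)\Big)\sum_i\Big(\int_{u_i}^{u_{i+1}}\sqrt\psi\Big)^2\le\Big(\frac12+o(1)\Big)\varepsilon^2\|\varphi\|_1^2.$$
The interval $[0,c_1]$ contributes only $H(u_1)=o(\varepsilon^2)$ to $\int w$. Thus (7) gives
$$R_m\ge e-\frac e2\big(\|\varphi'\|_2^2+\theta\|\varphi\|_1^2+o(1)\big)\varepsilon^2.$$

Let $\omega=(2\pi\theta)^{1/3}$. Take $\varphi_0$ proportional to $1+\cos\omega u$ on $[-\pi/\omega,\pi/\omega]$ and zero elsewhere, with $\|\varphi_0\|_2=1$. Then
$$\|\varphi_0'\|_2^2+\theta\|\varphi_0\|_1^2=\frac{\omega^2}3+\frac{4\pi\theta}{3\omega}=\omega^2.$$
The normalized convolutions of $\varphi_0$ with $\operatorname{sech}(u/\tau)$ are admissible profiles. They converge to $\varphi_0$ in $L^1$ and $H^1$ as $\tau\to0$. Since $e\omega^2/2=\kappa_R$, the lower bound follows. ∎

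## C Proof for Theorem 2

### C.1 Upper bound

Fix $\gamma_0>0$, and put $\gamma=\gamma_0\varepsilon^2$ and $R=4-\gamma$. Suppose that, for infinitely many $m$, STEP fails on some levels at an index $J\le m$. We show that $\gamma_0\ge\kappa_D$. By Lemmas 1 and 3(a), this proves the upper bound.

**Step 1: an invariant staircase.** Let
$$\mathcal S=\bigcup_{i<J}[c_i,c_{i+1})\times[B_i,\infty),\qquad\Phi(y,B)=(\mu y-B,\ y+B).$$
The set $\mathcal S$ is closed under moving up or left within $y\ge0$. We claim that every point of $\Phi(\mathcal S)$ with nonnegative abscissa lies in $\mathcal S$.

Let $(y,B)$ lie in column $i$, and let $y'=\mu y-B\ge0$. Failure at $J$ gives $y'<\mu c_{i+1}-B_i<c_J$, so $y'$ lies in a column $j<J$. If $j\le i$, then $y+B\ge B_j$. Otherwise $p(j)\le i$, and
$$y+B=(RB+y')/\mu\ge(RB_{p(j)}+c_j)/\mu=B_j.$$

In the open positive quadrant, the boundary of $\mathcal S$ has at most $2m$ edges. Call the horizontal ones *floors* and the vertical ones *walls*. We use coordinates $u=\ln y$ and $s=\ln(y/B)$, and measure area by $du\,ds=dy\,dB/(yB)$. The *extent* of a segment is the length of its $s$-range.

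Along the boundary, $s$ goes from $+\infty$ to $-\infty$, rising on floors and falling on walls. So in any bounded $s$-interval, floors account for at most half of the total extent.

**Step 2: comparing slices.** For $s=O(\varepsilon)$, the map $\Phi$ translates $u$ by $\ln(\mu-e^{-s})=\ln2+O(\varepsilon)$. It sends $s$ to
$$\chi(s)=\ln\frac{\mu-e^{-s}}{1+e^{-s}}=s-q(s)+O(\varepsilon^3),\qquad q(s):=\frac{s^2+\gamma}2.$$
The slice of $\mathcal S$ at a fixed $s$ is bounded above in $u$ and contains a left half-line. Differences of slice lengths are therefore well defined, and translating a slice by $\ell$ adds $\ell$ to its length. Passing from $s$ to $s'<s$ adds the floor extent in $[s',s]$.

Let $V(s)$ be the length of the slice of $\mathcal S\setminus\Phi(\mathcal S)$ at $s$. Step 1 now gives
$$\text{floor extent in }[s,\chi^{-1}(s)]=\ln2+O(\varepsilon)+V(s).\tag{8}$$

**Step 3: each edge leaves a triangle uncovered.** Take one segment from each of some collection of edges, all within $s=O(\varepsilon)$.

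For a floor segment from $(y,B)$ to $(y+\Delta,B)$, take the open triangle with third vertex $(y+\Delta,B+\Delta/\mu)$. It lies in $\mathcal S$. A point of $\Phi(\mathcal S)$ stays in $\mathcal S$ when moved in direction $-(\mu,1)$, as long as its abscissa is nonnegative, because its preimage moves left. From the triangle or its open base, this motion passes below the floor. So both miss $\Phi(\mathcal S)$.

For a wall segment from $(y,B)$ to $(y,B+\Delta)$, take the image under $\Phi$ of the open triangle with third vertex $(y+\Delta/\mu,B+\Delta)$. The original triangle misses $\mathcal S$, so its image misses $\Phi(\mathcal S)$. From any point of the original triangle, motion in direction $-(1,\mu)$ enters $\mathcal S$ through the wall. Since $\Phi(1,\mu)=(0,R)$, each point of the image lies directly above a point of $\Phi(\mathcal S)$, and so lies in $\mathcal S$.

These triangles are disjoint. Those of the first kind occupy disjoint vertical strips. Those of the second kind have preimages in disjoint horizontal strips. No point of a triangle of the first kind lies directly above a point of $\Phi(\mathcal S)$.

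Since $y/B\to1$, $\mu\to3$ and $\det\Phi=R\to4$, a segment of extent $\ell$ gives a triangle of area $(1+o(1))\ell^2/6$. Its $s$-range is that of the segment for a floor, and the $\chi$-image of that range for a wall.

**Step 4: counting edges.** Fix $C$, put $h=\varepsilon^{3/2}$, and let $|s|\le C\varepsilon$. For each edge, let $\ell$ be its extent in $I=[\chi^{-1}(s),s+h]$, and let $\ell^+$ be its extent in $[s,\chi^{-1}(s+h)]$. Then $\ell^+\le\ell+O(\varepsilon^2)$. The triangles of the segments in $I$ lie in the band $[s,s+h]$. Integrating (8) over this band, and bounding the floor extent by half the total, gives
$$(\ln2-o(1))\,h\ \le\ \sum_{\text{edges}}\Big[(1+o(1))\frac{q(s)\ell^+}2-(1-o(1))\frac{\ell^2}6\Big].$$

An edge whose $s$-range is contained in $I$ has $\ell^+=\ell$, and contributes at most $(\frac38+o(1))q(s)^2$. Any other edge contributes at most $O(\varepsilon^4)$. Its contribution is positive only if $\ell^+>0$ and $\ell=O(\varepsilon^2)$, in which case it has an endpoint within $O(\varepsilon^2)$ of $s$ or $s+h$.

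For a fixed edge, the first case occurs for a set of $s$ of measure at most $h$. A positive contribution in the second case occurs for a set of measure $O(\varepsilon^2)$. Dividing by $h\,q(s)^2$ and integrating over $s$ gives
$$(\ln2-o(1))\int_{-C\varepsilon}^{C\varepsilon}\frac{ds}{q(s)^2}\ \le\ 2m\Big(\frac38+o(1)+O(\varepsilon^2/h)\Big).$$
Divide by $m$, let $m\to\infty$, and then let $C\to\infty$. We obtain $2\pi\gamma_0^{-3/2}\ln2\le3/4$, that is, $\gamma_0\ge\kappa_D$. ∎

### C.2 Lower bound

We construct levels satisfying (1). Fix a small $\eta>0$, let $\alpha\to0$, and put $R=4\cos^2\alpha$.

**A smooth curve.** Define
$$\varphi(t)=1-\eta+\cos\alpha t,\qquad B(t)=R^{t/2}\varphi(t),\qquad c(t)=\mu B(t)-RB(t-1).$$
Let $\pm L$ be the zeros of $\varphi$ nearest to $0$. They are simple, with $|\varphi'(\pm L)|=\Theta(\alpha)$. We have
$$B'=R^{t/2}\big(\varphi\ln2+\varphi'+O(\alpha^2)\big),\qquad c'=R^{t/2}\big(\varphi\ln2+(1+2\ln2)\varphi'+O(\alpha^2)\big),$$
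and the error terms have derivatives $O(\alpha^2)$.

Hence on $[-L,L]$ the function $c$ increases from $c(-L)>0$ to a maximum at some $t^*=L-2-1/\ln2+o(1)$, and then decreases. Also $B$ increases on $[-L-1,t^*]$. The recurrence for the cosine gives
$$G(t):=B(t+1)-B(t)-c(t)=(1-\eta)(2-2\cos\alpha)R^{(t+1)/2}.$$

**A nearly periodic grid.** Call $\{t\in[-L,L]:\varphi(t)\ge\eta\}$ the *bulk*, and put
$$\Delta(t)=\frac{6(1-\eta)\alpha^2}{\varphi(t)\ln2}.$$
We choose points $-L=\tau_0<\dots<\tau_K=t^*$ with two properties.

1. The gap $\tau_{i+1}-\tau_i$ is at most $(1-\eta)\Delta(\tau_i)$ if $\tau_i$ is in the bulk, and at most $\alpha^2$ otherwise.
2. For each chosen $t\in[-L+1,t^*)$, the interval $[t-1,\ t-1+\eta\alpha^2]$ contains a chosen point.

Cut $[-L,t^*]$ into a large constant number of equal intervals. On each, choose its endpoints and all multiples of $1/k$, where $k=\Theta(\alpha^{-2})$ is the least integer that meets the gap bound throughout the interval.

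Property 2 can fail only at points $t$ in the first unit of an interval other than the first. For each such $t$, add the points $t-n(1-\eta\alpha^2)$ for $n=1,2,\dots$. Each new point supplies property 2 for the one before. Modulo $1$ these points advance by $\eta\alpha^2$ per step. After $O(1)$ steps, the grid of the preceding interval supplies property 2 for the last one, and we stop. In total this adds $O(\alpha^{-2})$ points.

The part outside the bulk has length $O(\sqrt\eta/\alpha)$, and $\int_{-L}^L\varphi\le2\pi/\alpha$. With enough intervals, a Riemann sum therefore gives, for small $\alpha$,
$$K\le\Big(\frac{\pi\ln2}3+O(\sqrt\eta)\Big)\alpha^{-3},\tag{9}$$
where the implied constant is absolute.

**Verifying (1).** Put $c_j=c(\tau_j)$ for $j\ge1$ and $B_i=B(\tau_i)$, so that $B_0=0$. Since $c(t+1)=\mu(c(t)+G(t))-B(t)$, the hypothesis of (1) reads
$$c(\tau_j)-c(\tau_i+1)<\mu\big(c(\tau_{i+1})-c(\tau_i)-G(\tau_i)\big).\tag{10}$$
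It suffices to deduce $j<K$ and $\tau_j\le\tau_i+1$, because then $\mu B_j-c_j=RB(\tau_j-1)\le RB_i$.

If $\tau_i$ is outside the bulk, property 1 makes the right side of (10) negative. Then $c(\tau_j)<c(\tau_i+1)\le c(t^*)$, which gives both conclusions.

If $\tau_i$ is in the bulk, then $c'(t)=(1+o(1))R^{t/2}\varphi(\tau_i)\ln2$ on $[\tau_i,\tau_i+2]$. Suppose $\tau_j>\tau_i+1$, and put $d=\tau_{i+1}-\tau_i$. Then (10) gives
$$0<\tau_j-1-\tau_i<\frac{3d-\Delta(\tau_i)}2+o(\alpha^2)\le d-\frac{\eta\Delta(\tau_i)}2+o(\alpha^2)<d-\eta\alpha^2,$$
where we used $\Delta\ge4\alpha^2$. So $[\tau_j-1,\tau_j-1+\eta\alpha^2]$ lies strictly between $\tau_i$ and $\tau_{i+1}$, contradicting property 2. Hence $\tau_j\le\tau_i+1<t^*$.

Lemma 3(b) gives $D_K\ge4\cos^2\alpha\ge4-4\alpha^2$. Choose $\alpha$ so that the right side of (9) equals $m$, and let $\eta\to0$ after $m\to\infty$. Since $4(\pi\ln2/3)^{2/3}=\kappa_D$, the lower bound follows. ∎

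## D Proof for Theorem 3

The first claim is Lemma 2 with $\mathcal F=2^{\mathcal M}$.

### D.1 Embedding a three-agent allocation problem

Let $h_1,h_2,h_3:2^U\to[0,3]$ be monotone and submodular, with $h_t(\emptyset)=0$ and $\sum_th_t(\{u\})>0$ for each $u\in U$. A partition $(U_1,U_2,U_3)$ of $U$ has *value* $\sum_th_t(U_t)$. Let $h^*$ be the minimum value.

Add five items $X,Y,s_1,s_2,s_3$, with the additive prices $\pi$ and the rates in the table below. Here $N$ is a large absolute constant. Items of $U$ have $\pi=0$ and equal rates summing to $\eta\le1$. With $(w_1,w_2,w_3)=(15,5,3)$, put
$$f(S)=\pi(S)+\sum_{t=1}^3F_t(S),\qquad F_t(S)=\begin{cases}1&\text{if }s_{t'}\in S\text{ for some }t'\ne t,\\ h_t(S\cap U)/w_t&\text{otherwise.}\end{cases}$$
Since $h_t/w_t\le1$, the function $f$ is monotone and submodular. It is a weighted coverage function if each $h_t$ is.

For a schedule, define the weighted cost
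$$Z=10\,\mathrm{cost}(1)+2\,\mathrm{cost}(2)+3\,\mathrm{cost}(\infty),$$
and put $\Omega=10\,\mathrm{OPT}(1)+2\,\mathrm{OPT}(2)+3f(\mathcal M)$. An algorithm of ratio $R$ has $\mathbb EZ\le R\,\Omega$.

Let $S_1,S_2$ be the sets bought on days 1 and 2, and let $S_3$ be the remaining items. By subadditivity,
$$Z\ge15f(S_1)+\big(5f(S_2)+15g(S_2)\big)+\big(3f(S_3)+20g(S_3)\big),$$
with equality if $S_3$ is bought on day 3. The last three columns list each added item's additive contribution to the right side.

| Item | Price $\pi$ | Rate | In $S_1$ | In $S_2$ | In $S_3$ |
|---|---|---|---|---|---|
| $X$ | $6N$ | $4N$ | $90N$ | $90N$ | $98N$ |
| $Y$ | $5N$ | $2N$ | $75N$ | $55N$ | $55N$ |
| $s_1$ | 60 | 60 | 900 | 1200 | 1380 |
| $s_2$ | 120 | 60 | 1800 | 1500 | 1560 |
| $s_3$ | 180 | 60 | 2700 | 1800 | 1740 |

If all five items are in cheapest columns, the functions $F_t$ contribute $46+\sum_th_t(S_t\cap U)\le55$. Any other placement adds at least $60$ to the additive part. So with $C_0=145N+4186$, every schedule satisfies
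$$Z\ge C_0+\sum_th_t(S_t\cap U).\tag{11}$$

**Proposition 1.** *We have $\mathrm{OPT}(3)=f(\mathcal M)$ and $C_0+h^*\le\rho(\mathcal I)\,\Omega\le C_0+h^*+20\eta$.*

*Proof.* At horizon 3, adding $s_1$ or $s_2$ to a purchase always saves money. Once both are included, every other item has marginal price at most three times its rate. This proves the first claim. The lower bound follows from (11).

For the upper bound, take an optimal partition and buy $U_t\cup\{s_t\}$ on day $t$. Buy $X$ on day 1 with probability $p$, and otherwise on day 2. Buy $Y$ on day 2 with probability $q$, and otherwise on day 3. All these schedules have the same weighted cost $Z^*\le C_0+h^*+20\eta$.

The daily increments of OPT are $6N$, $4N$ and $N$, each up to $O(1)$. So $R:=Z^*/\Omega=145/113+O(1/N)$. The expected payments on days 1 and 3 are $6N+2Np+O(1)$ and $5N(1-q)+O(1)$. The error terms are bounded by absolute constants and do not depend on $p$ or $q$.

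These two payments equal $R$ times the corresponding increments of OPT for some
$$p=96/113+O(1/N),\qquad q=84/113+O(1/N).$$
Both lie in $(0,1)$ for large $N$. The identity $Z^*=R\,\Omega$ forces the same equality on day 2. Hence $\rho(\mathcal I)\le R$. ∎

Put $\zeta=20\eta+\xi_0(C_0+29)$, which we can make any small positive constant. By (11) and Proposition 1, an algorithm of ratio $(1+\xi_0)\rho(\mathcal I)$ produces, by day 2, a partition of expected value at most $h^*+\zeta$. Likewise, a $(1+\xi_0)$-approximation of $\rho(\mathcal I)$ determines $h^*$ within $\zeta$, since $\Omega$ is computable in polynomial time.

### D.2 Proof of part (a)

We use the hidden-set technique of [9]. Let $U$ consist of three disjoint groups $G_1,G_2,G_3$ of $n$ items each. The *reference* functions are
$$h_t(S)=2\cdot\mathbf 1[S\cap G_t\ne\emptyset]+\min\{1,|S\setminus G_t|/n\}.$$
Every partition has reference value at least $2$. This is clear if some $U_t$ meets $G_t$, or if all parts have fewer than $n$ items. Otherwise one part has between $n$ and $2n$ items, and the other two together have at least $n$.

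Assign each item of $G_t$ independently and uniformly to one of the two indices other than $t$. Let $(P_1,P_2,P_3)$ be the resulting partition. The *planted* functions are
$$h_t^P(S)=2\cdot\mathbf 1[S\cap G_t\ne\emptyset]+\min\Big\{1,\ \frac{|S\setminus(G_t\cup P_t)|}n+\min\Big(\frac{|S\cap P_t|}n,\frac35\Big)\Big\}.$$
They are monotone and submodular, and their optimum is at most $9/5$.

If $h_t^P(S)\ne h_t(S)$, then $|S\cap P_t|>3n/5$ and $|S\setminus(G_t\cup P_t)|<2n/5$. For fixed $S$, the difference of these counts is a sum of at most $2n$ independent random signs. By Hoeffding's inequality, the event has probability at most $e^{-n/100}$.

Fix the coins of an algorithm making at most $Q$ queries, and run it on the reference instance. With probability at least $1-3(Q+1)e^{-n/100}$ over $P$, the planted functions agree with the reference functions on all its queries and on its three final parts. On that event it behaves identically on the planted instance, and its partition has value at least $2$.

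With $\zeta\le1/10$, however, the expected value is at most $19/10$. Therefore $Q+1\ge e^{n/100}/60$. The instance has $3n+5$ items, which proves (a). ∎

### D.3 Proof of part (b)

Vertex cover is APX-hard on cubic graphs [10]. In particular, for some constant $\zeta_0>0$, it is NP-hard to estimate the minimum cover of an $n$-vertex cubic graph within $\zeta_0n$. After removing $K_4$ components, such a graph can be properly 3-colored in polynomial time by Brooks' theorem.

Let $U$ be the edge set, and let $G_t$ consist of the edges with no endpoint of color $t$. Define the coverage functions
$$h_t(S)=2\cdot\mathbf 1[S\cap G_t\ne\emptyset]+\frac1n\big|\{v:\ v\text{ has color }t\text{ and is an endpoint of an edge in }S\}\big|.$$
A cover of size $k$ gives a partition of value at most $k/n$: assign each edge to the color of a covering endpoint. Conversely, a partition of value $h$ gives a cover of size at most $nh$. Take the counted vertices, or all vertices if some $U_t$ meets $G_t$. Thus $nh^*$ is the minimum cover size.

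Choose $\zeta\le\zeta_0/2$. By D.1, approximating $\rho(\mathcal I)$ within $1+\xi_0$ is NP-hard. By Markov's inequality, an algorithm of ratio $(1+\xi_0)\rho(\mathcal I)$ gives a cover within $\zeta_0n$ of the optimum with probability at least $1/2$. If it runs in polynomial time, repetition yields $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
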